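\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{Resolving Envy with One or Two Types of Goods:\\
A Short Proof of the Type-Count Dichotomy for Binary Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envy elimination by adding goods (EEAG) asks whether a fixed allocation can be
made envy-free with goods from an additional pool. For binary additive
valuations, bounded supply and no budget, Lin et al.\ proved that EEAG is in
\textsf{P} if the pool has one item type and \textsf{NP}-complete if it has
two. We give a shorter proof. For two types, we use a different reduction from
\textsc{Clique}, in which the vertices and edges that go without one of the
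types form the clique. Hardness holds with positive finite supplies and nested
approval sets, as in the original result, and even when every agent approves
one of the types. For one type and arbitrary nonnegative integer values, a
direct argument shows that $n$ rounds of compensating envious agents decide an
instance with $n$ agents.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An allocation of indivisible goods is envy-free when each agent likes her own
bundle at least as much as any other. If an allocation with envy has already
been carried out and cannot be undone, one may still try to repair it by
handing out further goods. Bentert et al.~\cite{Bentert} formalized this task
as \emph{Envy Elimination by Adding Goods} (EEAG). They showed that, without a
budget, it is tractable when all supplies are infinite, but \textsf{NP}-hard
for binary valuations and three item types of finite supply.

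Lin et al.~\cite{Lin} located the threshold: under bounded supply and binary
valuations, one type is easy and two types are hard. Their hardness proof, the
only earlier one we know, identifies two of the three types in the reduction of
Bentert et al. Afterwards no supply directly limits the number of selected
vertices, so this limit has to be recovered from an inequality that couples
edges with their endpoints.

We avoid that step by exchanging the roles of vertices and edges and by looking
at the agents who do \emph{not} receive a given type. These agents form a
subgraph. One supply says that the subgraph has at most $\ell$ vertices. The
other says that it has at least $\ell+\binom{\ell}{2}$ vertices and edges
altogether. It is therefore an $\ell$-clique.

\paragraph{Our contributions.}
The dichotomy is due to Lin et al.; we contribute simpler proofs of its two
halves.
\begin{itemize}
\item We prove \textsf{NP}-completeness for two types under all the
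restrictions in~\cite{Lin}: binary additive valuations, positive and
polynomially bounded supplies, nested approval sets, and no budget. In our
instances, moreover, everyone approves one of the types, and nobody approves
more than three initial goods.
\item For one type and nonnegative integer values, we find the componentwise
least solution, if a solution exists, in $O(n^3)$ arithmetic operations. This
matches~\cite{Lin}. The analysis needs no auxiliary graph and no facts about
shortest paths or negative cycles.
\end{itemize}
Lin et al.\ also prove a hardness result for two agents and many types. It is
not part of the dichotomy, and we do not revisit it.

\subsection{Related Work}

\paragraph{Reductions from \textsc{Clique}.}
From Proposition~4 of Bentert et al.~\cite{Bentert} we take the set of agents:
one per vertex, one per edge, and one who is envied, each holding a single
good. We also take the device of passing envy along vertex--edge incidences.
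The use of two types with nested approval sets comes from~\cite{Lin}. In both
papers, the edge agents are initially envious, and the vertex agents react to
what the edge agents receive. We reverse this. Detecting a clique by counting
vertices and edges together is a classical idea, used for example for
\textsc{Minimum Tardiness Sequencing}~\cite{GJ}.

\paragraph{Compensating envious agents.}
Haake, Raith and Su~\cite{HRS} remove envy by repeated monetary compensation,
and Halpern and Shah~\cite{HS} describe the least subsidies by paths in the
envy graph. Difference constraints with rounded envy gaps appear
in~\cite{Bentert,Lin}. Our single-type procedure is the Bellman--Ford
iteration~\cite{Bellman} that Lin et al.\ invoke, written directly in terms of
the agents, so the algorithm is not new. We analyze it by comparison with a
minimum solution, a technique familiar from ascending auctions~\cite{DGS}.

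\paragraph{Organization.}
After the definitions in Sect.~\ref{sec:prelim}, we treat one type in
Sect.~\ref{sec:one} and two types in Sect.~\ref{sec:two}. The two proofs are
independent. Sect.~\ref{sec:conclusion} closes with a question.

\section{Preliminaries}
\label{sec:prelim}

An EEAG instance has $n$ agents, who hold pairwise disjoint initial bundles
$\sigma(i)$, and a set $R$ of additional item types. Type $t\in R$ is available
in $s(t)\in\mathbb Z_{\geq0}\cup\{\infty\}$ copies. Agent $i$ has an additive
valuation $u_i$ with nonnegative integer values. Numbers are encoded in binary.

An \emph{extension} gives $\rho(i,t)\in\mathbb Z_{\geq0}$ copies of each type
$t$ to each agent $i$, subject to $\sum_i\rho(i,t)\leq s(t)$. Agent $i$ then
\emph{envies} agent $j$ if
\[
u_i(\sigma(i))+\sum_{t\in R}\rho(i,t)\,u_i(t)
\;<\;
u_i(\sigma(j))+\sum_{t\in R}\rho(j,t)\,u_i(t).
\]
The question is whether some extension is \emph{envy-resolving}, meaning that
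no agent envies another. We never impose a \emph{budget}, that is, a further
limit on the total number of goods added.

An instance has \emph{bounded supply} if some $s(t)$ is finite. Valuations are
\emph{binary} if each agent values each good at $0$ or $1$, and an agent
\emph{approves} the goods that she values at $1$.

Given a simple graph $G=(V,E)$ and an integer $\ell$ with $2\leq\ell\leq|V|$,
the \textsc{Clique} problem asks whether $G$ has a complete subgraph on $\ell$
vertices. It is \textsf{NP}-complete~\cite{Karp}.

\section{Single-Type EEAG by Repeated Compensation}
\label{sec:one}

Let $R=\{g\}$ and $s(g)=K$, and write $v_i:=u_i(g)$. Call
$x\in\mathbb Z_{\geq0}^n$ \emph{envy-free} if there is no envy when each agent
$i$ receives $x_i$ copies, regardless of the supply. If $v_i>0$, then $i$ does
not envy $j$ exactly when
\[
x_i\geq x_j+c_{ij},
\qquad\text{where}\qquad
c_{ij}:=\left\lceil\frac{u_i(\sigma(j))-u_i(\sigma(i))}{v_i}\right\rceil .
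\]

\begin{theorem}
\label{thm:one}
With one additional item type of finite supply and nonnegative integer values,
EEAG is decidable in polynomial time, using $O(n^3)$ arithmetic operations on
the numbers $u_i(\sigma(j))$, $v_i$ and $K$. On a yes-instance, the algorithm
returns the componentwise least envy-resolving extension.
\end{theorem}

\begin{proof}
Start from $x=0$ and perform $n$ rounds. In each round, simultaneously set
\[
x_i\leftarrow\max_{j}\,(x_j+c_{ij})\qquad\text{for all $i$ with $v_i>0$.}
\]
No entry decreases, since $c_{ii}=0$. At the end, return $x$ if it is envy-free
and $\sum_i x_i\leq K$, and reject otherwise. This takes $O(n^3)$ operations,
and no entry exceeds $n\max_{i,j}u_i(\sigma(j))$. The final test rejects every
no-instance.

For every envy-free $y$, the inequality $x\leq y$ holds throughout. It holds
initially, and a round preserves it because
$x_j+c_{ij}\leq y_j+c_{ij}\leq y_i$.

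On a yes-instance, fix an envy-free $y$ of minimum sum, so that
$\sum_i y_i\leq K$. Suppose that $S:=\{i:x_i<y_i\}$ is nonempty at the start of
a round. In $y$, take one copy away from each member of $S$. The resulting
vector is nonnegative and has a smaller sum, so some agent $i$ now envies some
agent $j$. This envy was absent in $y$, which forces $v_i>0$, $i\in S$ and
$j\notin S$. Hence
\[
y_i-1<y_j+c_{ij}=x_j+c_{ij},
\]
and the round raises $x_i$ to $y_i$. Thus $S$ shrinks in each round until it is
empty. After $n$ rounds $x=y$, and this vector is returned. By the previous
paragraph, it lies below every envy-free vector.
\end{proof}

\paragraph{Remark.}
As in~\cite{Lin}, additivity over the initial goods is not needed here, since
the proof treats the values $u_i(\sigma(j))$ as arbitrary nonnegative integers.

\section{Two-Type Hardness and the Dichotomy}
\label{sec:two}

\begin{theorem}
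\label{thm:two}
EEAG with binary additive valuations, no budget, and exactly two additional
item types $r$ and $q$ of positive finite supply is \textsf{NP}-complete. This
remains true when all of the following hold:
\begin{enumerate}
\item both supplies are smaller than the number of agents;
\item every agent approves $r$, so the approval sets of $q$ and $r$ are nested;
\item every agent holds one initial good and approves at most three initial
goods.
\end{enumerate}
\end{theorem}

\begin{proof}
An extension consists of $2n$ integers bounded by the supplies, and it can be
checked in polynomial time. So the problem is in \textsf{NP}.

Let $(G=(V,E),\ell)$ be an instance of \textsc{Clique}, and let
$T:=\ell+\binom{\ell}{2}$ be the total number of vertices and edges of an
$\ell$-clique. By adding isolated vertices, we may assume $|V|+|E|>T$. The
agents are the vertices of $G$, the edges of $G$, and one more agent $b$. Each
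agent $i$ initially holds a single good $p_i$. Approvals and supplies are as
follows.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Agent & Approves exactly\\
\midrule
a vertex, or $b$ & $p_b,\ r,\ q$\\
an edge $e=\{v,w\}$ & $p_e,\ p_v,\ p_w,\ r$\\
\bottomrule
\end{tabular}
\qquad
$\begin{aligned}
s(q)&=\ell,\\
s(r)&=|V|+|E|-T.
\end{aligned}$
\end{center}
This instance is built in polynomial time and meets all the restrictions.

Suppose that $G$ has an $\ell$-clique. Give one $q$ to each of its vertices,
nothing to its edges or to $b$, and one $r$ to every other vertex and edge.
This uses exactly the two supplies. The vertices and $b$ value their own
bundles at $1$ and every bundle at most $1$. An edge $e=\{v,w\}$ values every
bundle at most $2$, and a bundle is worth $2$ to her exactly when it belongs to
$e$, $v$ or $w$ and contains $r$. If $e$ is not in the clique, her own bundle
is of this kind. If $e$ is in the clique, no bundle is of this kind, and her
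own is worth $1$. So there is no envy.

Conversely, take an envy-resolving extension, and let $H\subseteq V\cup E$
consist of the vertices and edges that receive no copy of $r$.
\begin{itemize}
\item \emph{$H$ is a subgraph of $G$.} An edge in $H$ values her own bundle at
$1$, so she would envy an endpoint who received $r$. Both endpoints therefore
lie in $H$.
\item \emph{$H$ has at most $\ell$ vertices.} A vertex in $H$ would envy $b$
unless she received $q$, and $s(q)=\ell$.
\item \emph{$H$ has at least $T$ elements.} Indeed,
$|H|\geq|V|+|E|-s(r)=T$.
\end{itemize}
A simple graph with at most $\ell$ vertices and at least
$\ell+\binom{\ell}{2}$ vertices and edges in total is an $\ell$-clique.
\end{proof}

\paragraph{Why the exchange helps.}
In~\cite{Lin}, the edges choose between $r$ and $q$, and the clique is
assembled from the set $E_r$ of edges that receive $r$ and the set $W$ of their
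endpoints. That proof derives $|E_r|\geq\binom{\ell}{2}$ from the supply of
$q$, establishes the coupled inequality $|E_r|+|W|\leq T$, subtracts to bound
$|W|$, and then returns to the first bound to force equality. Here the vertices
choose, so the supply of $q$ is itself the bound on the number of vertices.
There is a single set $H$, and its size bound follows from the supply of $r$
with no reasoning about envy. The forward check is also shorter, because the
vertices and $b$ share one valuation.

\begin{corollary}[Type-count dichotomy~\cite{Lin}]
Consider bounded-supply EEAG with binary additive valuations and no budget. It
is in \textsf{P} for one additional item type and \textsf{NP}-complete for
exactly two.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:one} and~\ref{thm:two} give everything except membership in
\textsf{NP} when one of the two supplies is infinite. In that case too, the
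instance is a system of linear inequalities with integer coefficients in
integer variables, and feasibility of such systems is in
\textsf{NP}~\cite{Papadimitriou}.
\end{proof}

\paragraph{Remark.}
Our reduction has $s(q)=\ell$, and \textsc{Clique} is \textsf{W[1]}-hard with
parameter $\ell$~\cite{DF}. Hence the problem in Theorem~\ref{thm:two} is
\textsf{W[1]}-hard when parameterized by the supply of the type with the
smaller approval set. In the reduction of~\cite{Lin}, that supply is
$|E|-\binom{\ell}{2}$.

\section{Conclusion}
\label{sec:conclusion}

Each half of the dichotomy for bounded supply and binary valuations rests on
one observation. With one type, every round of compensation brings another
agent to her share in the least solution. With two types, the agents left
without the commonly approved type can be forced to form a clique. Each agent
in our hard instances approves at most three initial goods. We do not know
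whether two would suffice.

\end{document}
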